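\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\ZC}{\mathcal{Z}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\what}{\widehat{w}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\Chat}{\widehat{C}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{Exact Asymptotics of Condition Numbers\\ in Kernel-based Density Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
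\maketitle

\begin{abstract}
Density ratios are often estimated by minimizing a convex loss over a reproducing kernel Hilbert space, at a cost that depends on the condition number of the Hessian matrix. Kanamori, Suzuki and Sugiyama bounded this condition number by means of the largest curvature of the loss, and argued that the least-squares method, KuLSIF, is the best conditioned M-estimator. For the Gaussian kernel, their upper and lower bounds are a super-polynomial factor apart. In this paper, we determine the condition number up to a factor $1+o_p(1)$. It is the condition number of the Gram matrix, divided by the regularization parameter and multiplied by an explicit constant, which depends on an average of the curvature and not on its maximum. We then characterize the losses against which KuLSIF is asymptotically optimal for every density ratio. For the Gaussian kernel the Kullback-Leibler loss is not among them, and it can be better conditioned than KuLSIF by a factor exponential in the dimension. We also prove the conjectured inequality between M-estimators and kernel mean matching, and show that in large samples KuLSIF is dominated by every other min-max optimal loss.
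\end{abstract}

\section{Introduction}

Importance weighting, outlier detection and divergence estimation all require the ratio of two densities that are known only through samples. Kernel methods estimate this ratio directly. The standard examples are \emph{kernel mean matching} (KMM) \cite{Huang}, the M-estimators derived from $f$-divergences \cite{NWJ}, and the least-squares M-estimator called \emph{KuLSIF} \cite{KHS,KSS12}.

Kanamori, Suzuki and Sugiyama \cite{KSS09} proposed to compare these methods by the \emph{condition number} $\kappa$ of their Hessian matrices; see \cite{KSS13} for the journal version. They proved that KuLSIF is optimal in a min-max sense, and gave probabilistic upper and lower bounds for a general M-estimator. From these bounds they predicted that KuLSIF is better conditioned than the other M-estimators with high probability. They also conjectured that every M-estimator is better conditioned than the corresponding version of KMM.

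Later work has mostly concerned statistical error \cite{KSS12,ZKP,Liu}. It is well known that Gram matrices of smooth kernels have very small eigenvalues \cite{Belkin}, and that preconditioning or passing to the dual problem helps \cite{Chapelle,Lin}. These facts do not distinguish one loss from another. To our knowledge, the bounds of \cite{KSS09} have not been sharpened, and neither the prediction nor the conjecture has been settled.

In this paper, we replace the bounds by an asymptotic equality. Let $K$ be the Gram matrix, $\lambda\to0$ the regularization parameter, and $H$ the Hessian matrix at the estimator. Our main result (Theorems~\ref{thm:limit} and~\ref{thm:est}) is
\begin{equation}\label{eq:intro}
 \kappa(H)=(1+o_p(1))\,\frac{\|TM_vT\|}{\|T\|}\cdot\frac{\kappa(K)}{\lambda},
\end{equation}
where $T$ is the integral operator of the kernel and $M_v$ is multiplication by the curvature $v$ of the loss at the true ratio. For the Gaussian kernel on a cube and a smooth target, it holds whenever $\lambda$ tends to zero more slowly than the reciprocal of the sample size. The constant in \eqref{eq:intro} tells us exactly when the predicted superiority of KuLSIF is true, and for the Gaussian kernel it is true only in a trivial case. We further give bounds valid for every sample, which imply those of \cite{KSS09} and prove the conjecture on KMM, and we identify all min-max optimal losses.

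Section~\ref{sec:setup} fixes the setting and recalls the earlier bounds. Section~\ref{sec:main} contains the main results. Section~\ref{sec:compare} applies them to the comparison of losses, and Section~\ref{sec:reduced} treats the reduced formulation. In Section~\ref{sec:sim} we set our limits beside the simulations of \cite{KSS09}, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Estimation of Density Ratio}\label{sec:setup}

\subsection{Formulation and Notations}

We observe two independent i.i.d.\ samples $X_1,\ldots,X_n\sim P$ and $Y_1,\ldots,Y_m\sim Q$ on a space $\ZC$, and the target is $w_0=dQ/dP$. Limits are taken as $n\to\infty$ with $m=m_n\to\infty$, and $N=\min\{n,m\}$. We write $Pf=\int f\,dP$, and $P_n,Q_m$ for the empirical distributions. The norm of $L_2(P)$ is $\|\cdot\|_P$.

Let $k$ be a measurable kernel with $k(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $\HC$. Put $k_x=k(\cdot,x)$. A continuous kernel on a compact metric space is \emph{universal} if $\HC$ is dense in the continuous functions. The Gram matrix $K=(k(X_i,X_j))_{i,j\le n}$ is always assumed to be positive definite (almost surely, in probabilistic statements); in particular $P$ has no atoms. Its eigenvalues are $\tau_1\ge\cdots\ge\tau_n$, and $\tau_n\le1$. Several results use the kernel condition of \cite{KSS09}:
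\begin{equation}\label{eq:K}
 \sqrt{\varepsilon}\le k(x,x')\le1\quad\text{for all }x,x'\in\ZC,\qquad\text{where }\varepsilon>0.
\end{equation}
The Gaussian kernel $e^{-\|x-x'\|^2/2\sigma^2}$ on a compact subset of $\R^\ell$ is universal and satisfies \eqref{eq:K}.

For a non-negative $v\in L_1(P)$, define the operators
\[
 C_v=\int v(x)\,k_x\otimes k_x\,P(dx)\ \ \text{on }\HC,\qquad C=C_1,\qquad
 Tg=\int k(\cdot,x)g(x)P(dx)\ \ \text{on }L_2(P).
\]
If $\iota:\HC\to L_2(P)$ is the inclusion, then $C=\iota^*\iota$ and $T=\iota\iota^*$. Thus $\mu:=\|C\|=\|T\|\le1$, and we may define
\begin{equation}\label{eq:rho}
 \rho(v):=\frac{\|C^{1/2}C_vC^{1/2}\|}{\mu^2}=\frac{\|TM_vT\|}{\mu^2}
 =\frac{1}{\mu^2}\sup_{\|g\|_P=1}P[v\,(Tg)^2].
\end{equation}
Here $TM_vT$ denotes $\iota C_v\iota^*$.

\subsection{M-estimators and Their Hessian Matrices}

A \emph{loss} is a $C^2$ function $\psi$ on an open interval $J$ such that $\psi''>0$, $\psi'(J)\supset(0,\infty)$, and $|\psi'|\to\infty$ at any finite endpoint of $J$. It is extended to $\R$ by its limits at the endpoints and by $+\infty$ elsewhere. Its convex conjugate $\varphi$ satisfies $\varphi'=(\psi')^{-1}$ on $\psi'(J)$. The M-estimator of $w_0$ is $\rhat=\psi'(\what)$, where $\what\in\HC$ minimizes
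\[
 \LC(w)=P_n\psi(w)-Q_mw+\frac{\lambda}{2}\|w\|_\HC^2,\qquad\lambda=\lambda_n>0.
\]
The minimizer exists and is unique by strong convexity. The infinite slope at the endpoints forces $\what(X_i)\in J$, and hence
\begin{equation}\label{eq:stat}
 \frac1n\sum_{i=1}^n\rhat(X_i)k_{X_i}-\frac1m\sum_{j=1}^mk_{Y_j}+\lambda\what=0 .
\end{equation}
The target of $\what$ is $w_\psi=\varphi'(w_0)$, and the curvature there is $V(w_0)$, where $V=\psi''\circ\varphi'$. KuLSIF has $\psi(z)=z^2/2$ and $V(r)=1$. The exponential loss $\psi(z)=e^{z-1}$ has $V(r)=r$. The Kullback-Leibler (KL) loss $\psi(z)=-1-\log(-z)$ has $V(r)=r^2$.

By \eqref{eq:stat}, it suffices to optimize over $\alpha\in\R^n$ in $w=\sum_i\alpha_ik_{X_i}+(m\lambda)^{-1}\sum_jk_{Y_j}$. The KMM version of the estimator minimizes $\frac12\|\nabla\LC(w)\|_\HC^2$ in place of $\LC(w)$. At the common solution, the Hessian matrices of the M-estimator and of its KMM version are, respectively \cite[Section 5.2]{KSS09},
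\begin{equation}\label{eq:H}
 H_1(D)=\frac1nKDK+\lambda K,\qquad H_2(D)=H_1(D)K^{-1}H_1(D),
\end{equation}
where $D=\diag(d_1,\ldots,d_n)$ and $d_i=\psi''(\what(X_i))$. We use \eqref{eq:H} as a definition for any diagonal $D\succeq0$, and write $\bar d$, $d_{\max}$, $d_{\min}$ for the mean, maximum and minimum of its entries. The ratio
\[
 R_n=\kappa(H_1(D))/\kappa(H_1(I_n))
\]
compares a loss with KuLSIF. As in \cite{KSS09}, both methods use the same kernel and the same $\lambda$.

\subsection{Known Evaluations}

Theorem 5 of \cite{KSS09} assumes \eqref{eq:K}, a finite limit for $\lambda$, and $E[d_1]\le M$. For sequences $s_n\to\infty$ and $t_n$ with $\Pr(s_n<d_{\max}\le t_n)\to1$, it states that for small $\nu>0$,
\begin{equation}\label{eq:old}
 \Pr\Big(s_n^{1-\nu}\le\kappa(H_1(D))\le\kappa(K)(1+t_n/\lambda)\Big)\to1 .
\end{equation}
Theorem 4 there states that $\psi(z)=z^2/2$ minimizes the worst-case condition number subject to $\psi''(1)=1$. Remark 7 there predicts that $R_n\le 1$ is reversed, that is, $R_n\ge1$ with high probability, and conjectures that $\kappa(H_1(D))\le\kappa(H_2(D))$ in a suitable sense.

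\section{Condition Number Analysis of M-estimators and KMM}\label{sec:main}

We first give bounds for a fixed sample, and then compute the exact limits.

\subsection{Deterministic Evaluation}

\begin{theorem}[Deterministic Evaluation]\label{thm:det}
Assume \eqref{eq:K}. For every diagonal $D\succeq0$ and every $\lambda>0$,
\begin{equation}\label{eq:det}
 \frac{\lambda+\varepsilon\bar d}{\lambda+\tau_nd_{\max}/n}
 \le\frac{\kappa(H_1(D))}{\kappa(K)}
 \le\frac{\lambda+\bar d}{\lambda+\tau_nd_{\min}/n},
 \qquad
 \frac{\kappa(H_2(D))}{\kappa(H_1(D))}\ge\frac{\kappa(H_1(D))}{\kappa(K)} .
\end{equation}
In particular, if $\tau_n\le\varepsilon$, then $\kappa(K)\le\kappa(H_1(D))\le\kappa(H_2(D))$ for all $D$ and $\lambda$.
\end{theorem}

\begin{proof}
Since $H_1(d_{\min}I_n)\preceq H_1(D)\preceq H_1(d_{\max}I_n)$, we have
\begin{equation}\label{eq:bottom}
 \tau_n(\lambda+\tau_nd_{\min}/n)\le\lmin(H_1(D))\le\tau_n(\lambda+\tau_nd_{\max}/n).
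\end{equation}
We claim that
\begin{equation}\label{eq:top}
 \tau_1(\lambda+\varepsilon\bar d)\le\lmax(H_1(D))\le\tau_1(\lambda+\bar d).
\end{equation}
The upper bound follows from $\|KDK\|\le\tau_1\mathrm{Tr}(K^{1/2}DK^{1/2})\le\tau_1n\bar d$. For the lower bound, let $u$ be the positive unit eigenvector of $K$ for $\tau_1$, given by the Perron--Frobenius theorem. By \eqref{eq:K}, $\tau_1u_i\ge\sqrt\varepsilon\|u\|_1$ and $\tau_1=u^\top Ku\le\|u\|_1^2$. Hence $\tau_1u_i^2\ge\varepsilon$ for all $i$, and $u^\top H_1(D)u\ge\tau_1(\varepsilon\bar d+\lambda)$. Dividing \eqref{eq:top} by \eqref{eq:bottom} gives the first part of \eqref{eq:det}.

The matrix $A=H_1K^{-1/2}$ satisfies $AA^\top=H_2$ and $H_1=AK^{1/2}$. The ratio of extreme singular values is submultiplicative, so $\kappa(H_1)\le\kappa(H_2)^{1/2}\kappa(K)^{1/2}$. This is the second part. The last assertion follows from $d_{\max}/n\le\bar d$.
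\end{proof}

\begin{remark}
Theorem~\ref{thm:det} implies \eqref{eq:old}. The upper bound follows from $\bar d\le d_{\max}$. For the lower bound, $\tau_1\ge\sqrt\varepsilon\,n$ and $\tau_n\le1$ give $\kappa(H_1(D))\ge\varepsilon\kappa(K)\ge\varepsilon^{3/2}n$. On the other hand, the $d_i$ are exchangeable, so $\Pr(d_{\max}>s_n)\le nM/s_n$, and the assumptions of \eqref{eq:old} force $s_n=O(n)$.
\end{remark}

\begin{remark}
We have $\tau_n\le\frac12\|k_{X_i}-k_{X_j}\|_\HC^2$ for $i\ne j$. For a continuous kernel on a compact space, the pigeonhole principle therefore gives $\tau_n\le\varepsilon$ for all $n\ge n_0(k)$. Thus the conjecture on KMM holds for every sample of size at least $n_0(k)$, every loss and every $\lambda$. Some condition is needed. If $K=\diag(1,1/4)$, $D=\diag(1,28)$ and $\lambda=1/2$, then $\kappa(H_1)=1$ and $\kappa(K)=4$, so the first inequality of the chain fails. If $K=\diag(1,1/4)$, $D=\diag(1,12)$ and $\lambda=1/2$, then $\kappa(H_1)=2$ and $\kappa(H_2)=1$, so the second fails. Both failures persist when $K$ is given small positive off-diagonal entries.
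\end{remark}

\subsection{Probabilistic Evaluation}

The next theorem does not use \eqref{eq:K}. It allows unbounded curvature and arbitrary dependence of $D$ on the data.

\begin{theorem}[Exact Asymptotics]\label{thm:limit}
Let $(X_i,v_i)$ be i.i.d.\ pairs with $v_i\ge0$ and $E[v_1]<\infty$, and put $v(x)=E[v_1|X_1=x]$. Let $d_i=d_{i,n}\ge0$ be random variables. Suppose that $\lambda\to\lambda_\infty\in[0,\infty)$ and
\begin{equation}\label{eq:hyp}
 \frac1n\sum_{i=1}^n|d_i-v_i|\pto0,\qquad
 \eta_n:=\frac{\tau_n\max\{d_{\max},1\}}{n\lambda}\pto0 .
\end{equation}
Then
\begin{equation}\label{eq:limit}
 \lambda^j\,\frac{\kappa(H_j(D))}{\kappa(K)}\pto
 \frac{\|C^{1/2}(C_v+\lambda_\infty)^jC^{1/2}\|}{\mu},\qquad j=1,2 .
\end{equation}
In particular, if $\lambda_\infty=0$, then $\lambda\kappa(H_1(D))/\kappa(K)\pto\mu\rho(v)$ and $R_n\pto\rho(v)$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. Given the first condition in \eqref{eq:hyp}, the second holds if $\tau_n=o_p(\lambda)$, because $d_{\max}/n\le\bar d=O_p(1)$. For bounded $d_i$, it holds for every kernel as soon as $n\lambda\to\infty$. For the Gaussian kernel it allows even super-polynomially small $\lambda$, by the following variant of a known fact \cite{Belkin}, proved in Appendix~\ref{app:gauss}.

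\begin{lemma}\label{lem:tau}
For the Gaussian kernel on $\R^\ell$, there is $c>0$ such that $\tau_n\le\exp(-cn^{1/\ell}\log n)$ with probability tending to one.
\end{lemma}

\begin{remark}
If the $d_i$ are bounded above and away from zero, the condition on $\eta_n$ is also necessary for \eqref{eq:limit} with $j=1$. This follows from \eqref{eq:bottom} and from \eqref{eq:toplimit} below, neither of which uses \eqref{eq:K}. Moreover, the coefficients $\varepsilon$ and $1$ of $\bar d$ in \eqref{eq:det} are optimal. Take the Gaussian kernel on $[0,1]$, with $\varepsilon=k(0,1)^2$ and $Pv=1$. If $P$ concentrates near $0$ and $v\,dP$ near $x$, then $\mu\rho(v)$ approaches $k(0,x)^2$.
\end{remark}

With $d_i=v_i=V(w_0(X_i))$, Theorem~\ref{thm:limit} describes the Hessian at the target $w_\psi$. The Hessian at $\what$ is harder to handle, since a few large values of $\psi''(\what(X_i))$ could change the limit. To state the result, define
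\[
 \NC(\lambda)=\sup_{h\in\HC\setminus\{0\}}\frac{\|h\|_\infty^2}{\|h\|_P^2+\lambda\|h\|_\HC^2},\qquad
 \delta_n^2=\NC(\lambda)\Big[\inf_{f\in\HC}\big\{\|f-w_\psi\|_\infty^2+\lambda\|f\|_\HC^2\big\}+\frac{\NC(\lambda)}{N}\Big].
\]

\begin{theorem}[Exact Asymptotics at the Estimator]\label{thm:est}
Let $k$ be a universal kernel satisfying \eqref{eq:K}. Suppose that $w_0>0$, and that $w_0^2$, $\varphi(w_0)$ and $v=V(w_0)$ are $P$-integrable. Suppose also that
\[
 \lambda\to0,\qquad\lambda N\to\infty,\qquad\tau_n=o_p(\lambda).
\]
Let $d_i=\psi''(\what(X_i))$. Then $R_n\ge\rho(v)-o_p(1)$, and
\[
 R_n\pto\rho(v)\quad\text{if and only if}\quad\bar d\pto Pv .
\]
When these convergences hold, so does \eqref{eq:limit} for $j=1,2$. They hold in each of the following cases:
\begin{itemize}
\item[(a)] $V(r)\le c\{1+\varphi(r)-\varphi(1)-\varphi'(1)(r-1)\}$ on $\psi'(J)$, for some constant $c$;
\item[(b)] $w_0:\ZC\to(0,\infty)$ is continuous and $\delta_n\to0$;
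\item[(c)] $\psi$ is the KL loss, and $Pw_0^\gamma<\infty$ and $\delta_n=O(n^{-1/\gamma})$ for some $\gamma\ge2$.
\end{itemize}
In cases (b) and (c), we also have $\max_i|d_i/v(X_i)-1|\pto0$.
\end{theorem}

The proof is in Appendix~\ref{app:est}. Case (a) needs no regularity of $w_0$. It includes every loss with $\psi''\le c(1+|\psi'|)$, such as the exponential loss. Case (b) covers every loss. In case (c), $w_0$ may be unbounded, with $w_\psi=-1/w_0$ vanishing on a null set; this is the regime $d_{\max}\to\infty$ for which \eqref{eq:old} was designed. For the Gaussian kernel the conditions take a simple form.

\begin{corollary}[Gaussian Kernel]\label{cor:gauss}
Let $k$ be the Gaussian kernel on a compact cube in $\R^\ell$, let $P$ have a Lebesgue density bounded away from zero on it, and let $\lambda\to0$ and $\lambda N\to\infty$. Assume one of the following:
\begin{itemize}
\item[(i)] $\psi$ is any loss, $0<w_0<\infty$, and $w_\psi$ is $C^\infty$ on a neighborhood of the cube;
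\item[(ii)] $\psi$ is the KL loss, $1/w_0\in\HC$, $Pw_0^\gamma<\infty$ for some $\gamma>2$, and $\lambda=O(n^{-s})$ for some $s>2/\gamma$.
\end{itemize}
Then, at the estimator $\what$, \eqref{eq:intro} and \eqref{eq:limit} hold with $v=V(w_0)$, and $R_n\pto\rho(v)$.
\end{corollary}

The proof is in Appendix~\ref{app:gauss}. Note that (i) does not require $w_\psi\in\HC$.

\begin{example}\label{ex:pareto}
Let the $d_i$ be i.i.d., independent of the sample, with $\Pr(d_i>t)=t^{-\gamma}$ for $t\ge1$. This is the distribution of \cite[Example 1]{KSS09}. Take the Gaussian kernel and $\lambda=n^{-s}$ with $s>0$. For $\gamma>1$, the upper bound in \eqref{eq:old} allows $R_n$ to be of order $n^{1/\gamma}$, whereas Theorem~\ref{thm:limit} gives $R_n\pto\gamma/(\gamma-1)$. For $\gamma\le1$ and compact $\ZC$, Theorem~\ref{thm:det} and Lemma~\ref{lem:tau} show that $R_n$ has the order of $\bar d$. In probability, this order is $\log n$ for $\gamma=1$ and $n^{1/\gamma-1}$ for $\gamma<1$.
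\end{example}

\section{Relation between KuLSIF and Other M-estimators}\label{sec:compare}

\subsection{Asymptotic Comparison}

Since $\rho(cv)=c\rho(v)$, a comparison of losses needs a normalization. We require $V(1)=1$, so that all losses have the same Hessian at the target when $P=Q$ (cf.\ \cite{KSS09,KSS13}). The three losses of Section~\ref{sec:setup} satisfy this. Let $\WC$ be the set of continuous functions $w_0:\ZC\to(0,\infty)$ with $Pw_0=1$.

\begin{theorem}[Characterization of Optimality]\label{thm:class}
Let $k$ be a universal kernel satisfying \eqref{eq:K}. Suppose that $V(1)=1$ and that $V$ is differentiable at $1$. Then $\rho(V(w_0))\ge1$ for all $w_0\in\WC$ if and only if at least one of the following holds:
\begin{itemize}
\item[(i)] $V(r)\ge1$ for all $r>0$;
\item[(ii)] $T1=\int k(\cdot,x)P(dx)$ is $P$-a.s.\ constant, and $V(r)\ge1+V'(1)(r-1)$ for all $r>0$.
\end{itemize}
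If neither holds, there is $w_0\in\WC$ with $w_\psi\in\HC$ and $\rho(V(w_0))<1$.
\end{theorem}

The proof is in Appendix~\ref{app:class}.

\begin{remark}
In the setting of Corollary~\ref{cor:gauss}, $T1$ extends to a positive real-analytic function on $\R^\ell$ that vanishes at infinity. Its level sets have measure zero, so (ii) fails. Hence, for every loss as in Theorem~\ref{thm:class} with $V(r)<1$ at some $r>0$, there is a $Q$ for which $R_n$, at the estimator, converges to a limit below one. This disproves the prediction $R_n\ge1$ for the KL and exponential losses, even in well-specified models. On the other hand, (ii) holds for both losses when $P$ is uniform on a sphere and $k$ is rotation invariant.
\end{remark}

\begin{example}\label{ex:normal}
Take $P=N(0,I_\ell)$, the Gaussian kernel and the KL loss, and let $p,q$ be the Lebesgue densities of $P,Q$. By \eqref{eq:rho}, $\mu^2\rho(w_0^2)$ is the squared norm of the integral operator on $L_2(\R^\ell)$ with kernel
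\begin{equation}\label{eq:sym}
 \sqrt{p(x)}\,k(x,y)\,q(y)/\sqrt{p(y)} .
\end{equation}
For product distributions this norm factorizes, so we compute in one dimension.

If $Q=N(\theta,1)$, then \eqref{eq:sym} equals $(2\pi)^{-1/2}e^{\theta^2/2}e^{-F(x,y)}$, where
\[
 F(x,y)=\frac{x^2}4+\frac{(y-2\theta)^2}4+\frac{(x-y)^2}{2\sigma^2},\qquad\min F=\frac{2\theta^2}{\sigma^2+4}.
\]
Translating $x$ and $y$ separately preserves the norm, and turns $F-\min F$ into the same function with $\theta=0$. Therefore
\begin{equation}\label{eq:shift}
 \rho(w_0^2)=\exp\Big(\frac{\sigma^2\|\theta\|^2}{\sigma^2+4}\Big)\qquad\text{for }Q=N(\theta,I_\ell).
\end{equation}
So a shift of the mean always favors KuLSIF.

Now let $Q=N(0,4/3)$ and $\sigma=2$. The kernel $e^{-ax^2-by^2+2cxy}$ with $a,b,c>0$ and $ab>c^2$ has squared norm $\pi/(\sqrt{ab}+\sqrt{ab-c^2})$. Indeed, a substitution $(x,y)\mapsto(tx,y/t)$ reduces this to the case $a=b$, where $e^{-\sqrt{a^2-c^2}\,x^2}$ is a positive eigenfunction (cf.\ \cite[Section 4.3]{RW}). Apart from the factor $(2\pi)^{-1/2}$, the kernel \eqref{eq:sym} is $\sqrt{3/4}\,e^{-(3x^2+2y^2-2xy)/8}$, and for $Q=P$ it is $e^{-(3x^2+3y^2-2xy)/8}$. Hence
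\[
 \rho(w_0^2)=\Big(\frac34\cdot\frac{3+\sqrt8}{\sqrt6+\sqrt5}\Big)^{\ell}=(0.9329\ldots)^\ell
 \qquad\text{for }Q=N(0,\tfrac43I_\ell).
\]
The KL loss wins by a factor exponential in $\ell$, although $d_{\max}\to\infty$ at the target.

The same gain occurs at the estimator. Condition $P$ and $Q$ on $[-B,B]^\ell$. The one-dimensional kernels \eqref{eq:sym} converge in Hilbert--Schmidt norm as $B\to\infty$. Thus, for one fixed $B$ and every $\ell$, Corollary~\ref{cor:gauss}(i) shows that $R_n$ converges in probability to a limit below $0.94^\ell$.
\end{example}

\subsection{Min-max Evaluation}

In this subsection, as in \cite[Theorem 4]{KSS09}, $\psi$ ranges over the convex $C^2$ functions on $\R$ with $\psi''(1)=1$. Put $D_{\psi,w}=\diag(\psi''(w(X_i)))$, and call $\psi$ \emph{min-max optimal} if it minimizes $\sup_{w\in\HC}\kappa(H_1(D_{\psi,w}))$ in this class.

\begin{theorem}[All Min-max Optimal Losses]\label{thm:minmax}
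Assume \eqref{eq:K}, $n\lambda\ge1$ and $8\tau_n(1+\lambda)<\varepsilon^{3/2}\lambda$. Then $\kappa(H_1(D))$ is strictly increasing in each $d_i$ on $[0,1]^n$. A function $\psi$ is min-max optimal if and only if $\psi''\le1$. In that case
\[
 \kappa(H_1(D_{\psi,w}))\le\kappa(H_1(I_n))\qquad\text{for every }w\in\HC,
\]
with strict inequality unless $D_{\psi,w}=I_n$.
\end{theorem}

The proof is in Appendix~\ref{app:minmax}. In the setting of Theorem~\ref{thm:est}, the hypotheses hold with probability tending to one. KuLSIF is then the worst of the min-max optimal losses. For instance, it is dominated by the loss with $\psi'(z)=1+\operatorname{arsinh}(z-1)$.

\section{Condition Numbers in the Reduced Formulation}\label{sec:reduced}

The prediction of \cite{KSS09} becomes correct, in the limit, for the dual problem; see \cite{NWJ} for the dual of the KL estimator. By \eqref{eq:stat}, the values $r_i=\rhat(X_i)$ minimize
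\[
 \lambda\sum_{i=1}^n\varphi(r_i)+\frac n2\Big\|\frac1n\sum_{i=1}^nr_ik_{X_i}-\frac1m\sum_{j=1}^mk_{Y_j}\Big\|_\HC^2 .
\]
The Hessian at the solution is $H_{\rm R}(D)=K/n+\lambda D^{-1}$. For $D=I_n$ it is the Hessian of the Reduced-KuLSIF method of \cite{KSS09}.

\begin{proposition}
In case (b) of Theorem~\ref{thm:est}, suppose that $P$ has full support. Then
\[
 \kappa(H_{\rm R}(D))/\kappa(H_{\rm R}(I_n))\pto\max_{x\in\ZC}V(w_0(x)).
\]
If $\ZC$ is connected and $V(1)=1$, the limit is at least one.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:est}, $d_{\max}\pto\max v$ and $d_{\min}\pto\min v>0$. Since $\tau_1/n\ge\sqrt\varepsilon$ and $\lambda\to0$, both largest eigenvalues are $(1+o_p(1))\tau_1/n$. The smallest eigenvalue does not exceed any diagonal entry, so
$\lambda/d_{\max}\le\lmin(H_{\rm R}(D))\le\lambda/d_{\max}+1/n$, and likewise for $I_n$. The limit follows from $n\lambda\to\infty$. On a connected space, a continuous $w_0$ with $Pw_0=1$ takes the value $1$.
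\end{proof}

\section{Comparison with Simulation Results}\label{sec:sim}

Table 1 of \cite{KSS09} lists average condition numbers for $P=N(0,I_{10})$ and $\lambda=n^{-0.9}$. It covers the KL loss at the target, with $Q=N(t\mathbf 1_{10},I_{10})$, and the random weights of Example~\ref{ex:pareto}. Theorem~\ref{thm:limit} applies to both. Table~\ref{tbl} shows their entries for $n=500$, divided by their entry for KuLSIF, together with our limits. The published figures are averages rounded to two digits, while our limits are in probability, so the comparison is only an illustration. By \eqref{eq:shift}, experiments with mean shifts are bound to favor KuLSIF in large samples.

\begin{table}[ht]
\centering
\caption{Ratios computed from \cite[Table 1]{KSS09}, and their limits $\rho(v)$.}\label{tbl}
\vspace{2mm}
\begin{tabular}{|ll|cc|ccc|}
\hline
 & & \multicolumn{2}{c|}{KL loss} & \multicolumn{3}{c|}{random weights}\\
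 & & $t=0.2$ & $t=0.5$ & $\gamma=2$ & $\gamma=5$ & $\gamma=10$\\ \hline
$\sigma=2$ & $n=500$ & 1.23 & 4.13 & 2.00 & 1.25 & 1.11\\
 & limit & 1.22 & 3.49 & 2.00 & 1.25 & 1.11\\ \hline
$\sigma=4$ & $n=500$ & 1.41 & 7.65 & 2.00 & 1.29 & 1.12\\
 & limit & 1.38 & 7.39 & 2.00 & 1.25 & 1.11\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

We found the first-order asymptotics of the condition numbers of kernel M-estimators of the density ratio and of their KMM versions. Under our assumptions, changing the loss multiplies the condition number by the constant $\rho(V(w_0))$, which can lie on either side of one, while passing to KMM multiplies it by a factor of order $1/\lambda$. The largest curvature governs the reduced formulation, and there the squared loss is asymptotically optimal.

Two questions remain open. We do not have the exact constant when $\lambda$ is so small that $\eta_n$ does not vanish. For losses outside case (a) and rough density ratios, we have the lower bound and the criterion of Theorem~\ref{thm:est}, but we do not know whether the criterion can fail.

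\appendix

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We write $H_j$ for $H_j(D)$ and treat the two ends of the spectrum separately.

\paragraph{Smallest eigenvalue.}
Put $W=D^{1/2}(n\lambda I_n+D^{1/2}KD^{1/2})^{-1}D^{1/2}$. The Woodbury formula gives
\begin{equation}\label{eq:wood}
 \lambda H_1^{-1}=K^{-1}-W,\qquad0\preceq W\preceq K^{-1},\qquad\|W\|\le\frac{d_{\max}}{n\lambda}.
\end{equation}
Since $0\preceq K^{1/2}WK^{1/2}\preceq I_n$, we have $0\preceq WKW\preceq W$. Also $\lambda^2H_2^{-1}=K^{-1}-2W+WKW$. Hence $K^{-1}-jW\preceq\lambda^jH_j^{-1}\preceq K^{-1}$ for $j=1,2$, and
\begin{equation}\label{eq:botlimit}
 1-j\eta_n\le\frac{\lambda^j\tau_n}{\lmin(H_j)}\le1 .
\end{equation}

\paragraph{Largest eigenvalue.}
We pass from matrices to operators on $\HC$, as in \cite{RBD}. Let $Sf=(f(X_i))_{i\le n}$, so that $K=SS^*$. Put $\Chat=S^*S/n$ and $\Chat_D=S^*DS/n$. Expanding the products shows that $H_j=S(\Chat_D+\lambda)^jS^*$. Therefore
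\[
 \lmax(H_j)=n\|\Chat^{1/2}(\Chat_D+\lambda)^j\Chat^{1/2}\|,\qquad\tau_1=n\|\Chat\| .
\]
By the law of large numbers for Hilbert--Schmidt operators, $\Chat\to C$ and $\frac1n\sum_iv_ik_{X_i}\otimes k_{X_i}\to C_v$ almost surely. The last average differs from $\Chat_D$ by at most $\frac1n\sum_i|d_i-v_i|$ in norm. The operator square root is norm continuous, so
\begin{equation}\label{eq:toplimit}
 \lmax(H_j)/n\pto\|C^{1/2}(C_v+\lambda_\infty)^jC^{1/2}\|,\qquad\tau_1/n\pto\mu .
\end{equation}
This step uses only the first condition in \eqref{eq:hyp}.

Combining \eqref{eq:botlimit} and \eqref{eq:toplimit} gives \eqref{eq:limit}. The result also applies to $D=I_n$ and $v=1$, and $\rho(1)=1$. This gives the limit of $R_n$. \qed

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

Define
\[
 \xi=\frac1m\sum_{j=1}^mk_{Y_j}-\frac1n\sum_{i=1}^nw_0(X_i)k_{X_i}.
\]
It has mean zero and $E\|\xi\|_\HC^2\le(1+Pw_0^2)/N$. By \eqref{eq:stat},
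\begin{equation}\label{eq:stat2}
 P_n[(\rhat-w_0)h]=\langle\xi-\lambda\what,h\rangle_\HC\qquad\text{for all }h\in\HC .
\end{equation}
We need four lemmas. The first says that extra curvature raises the largest eigenvalue wherever it is placed.

\begin{lemma}\label{lem:perron}
Assume \eqref{eq:K}. Let $D,\Delta\succeq0$ be diagonal and $\bar\Delta=\mathrm{Tr}\,\Delta/n$. Then
\[
 \lmax(H_1(D+\Delta))\ge\lmax(H_1(D))+\varepsilon^{3/2}n\bar\Delta .
\]
\end{lemma}

\begin{proof}
The matrix $H_1(D)=K(DK/n+\lambda I_n)$ has positive entries. Its positive unit top eigenvector $u$ is therefore $K$ times a non-negative vector, so $u_i\ge\sqrt\varepsilon\|u\|_\infty$ for all $i$. Thus $\|u\|_1^2\ge n\sqrt\varepsilon\|u\|_\infty\|u\|_1\ge n\sqrt\varepsilon$, and $(Ku)_i^2\ge\varepsilon\|u\|_1^2\ge\varepsilon^{3/2}n$. Evaluating the quadratic form of $H_1(D+\Delta)$ at $u$ finishes the proof.
\end{proof}

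\begin{lemma}\label{lem:fatou}
Let $U:\psi'(J)\to[0,\infty)$ be continuous with $PU(w_0)<\infty$. Then $P_n(U(w_0)-U(\rhat))_+\pto0$.
\end{lemma}

\begin{proof}
Let $G(r,z)=\varphi(r)+\psi(z)-rz\ge0$, and fix $f\in\HC$ with $f(\ZC)\subset J$. At the sample points $\varphi'(\rhat)=\what$, so convexity gives $G(\rhat,f)-G(w_0,f)\le(\rhat-w_0)(\what-f)$ there. By \eqref{eq:stat2} with $h=\what-f$,
\begin{equation}\label{eq:oracle}
 P_nG(\rhat,f)-P_nG(w_0,f)\le\langle\xi-\lambda f,h\rangle_\HC-\lambda\|h\|_\HC^2
 \le\frac{\|\xi-\lambda f\|_\HC^2}{4\lambda}=o_p(1).
\end{equation}

Next, $\inf_fPG(w_0,f)=0$ over such $f$. To see this, let $z_1=\varphi'(1)$, and clip $w_\psi$ to compact intervals that contain $z_1$ and increase to $J$. The function $G(w_0,\cdot)$ is convex and vanishes at $w_\psi$. Hence the clipped functions $g$ satisfy $G(w_0,g)\le G(w_0,z_1)\in L_1(P)$, and $PG(w_0,g)\to0$ by dominated convergence. On a compact subinterval of $J$, $G(w_0,\cdot)$ is Lipschitz with constant $w_0+O(1)$. So we may approximate $g$ in $L_1(P+Q)$ by a continuous function with values in the same interval, and then approximate that function uniformly by an element of $\HC$.

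Let $\Theta(r,s)=\varphi(r)+\varphi(s)-2\varphi(\frac{r+s}2)\ge0$. For every $z\in J$,
\[
 \Theta(r,s)=G(r,z)+G(s,z)-2G(\tfrac{r+s}2,z)\le G(r,z)+G(s,z).
\]
By \eqref{eq:oracle}, $P_n\Theta(\rhat,w_0)\le2PG(w_0,f)+o_p(1)$ for every $f$ as above. Hence $P_n\Theta(\rhat,w_0)\pto0$.

Fix a compact interval $B\subset(0,\infty)$ and $0<t<\min B$. The function $\Theta(\cdot,s)$ increases strictly as its argument moves away from $s$. It is therefore bounded away from zero on $\{s\in B,\ |r-s|\ge t\}$, and we obtain $P_n(w_0\in B,\ |\rhat-w_0|\ge t)\pto0$. It follows that
\[
 P_n(U(w_0)-U(\rhat))_+\le\sup_{s\in B,\,|r-s|\le t}|U(r)-U(s)|+P[U(w_0);\,w_0\notin B]+o_p(1).
\]
Let $t\to0$, and then let $B$ increase to $(0,\infty)$.
\end{proof}

\begin{lemma}\label{lem:a}
In case (a), $\bar d\pto Pv$.
\end{lemma}

\begin{proof}
Put $\Phi(r)=G(r,z_1)=\varphi(r)-\varphi(1)-\varphi'(1)(r-1)$. By strict convexity, $|r|\le c'(1+\Phi(r))$ for some $c'$. For small $t>0$, take $f\in\HC$ with $\|f-z_1\|_\infty\le t$. We have
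\[
 \Phi(\rhat)-\Phi(w_0)=G(\rhat,f)-G(w_0,f)+(\rhat-w_0)(f-z_1),
\]
so \eqref{eq:oracle} gives
\[
 P_n\Phi(\rhat)-P_n\Phi(w_0)\le c't\,\{2+P_n\Phi(\rhat)+P_n\Phi(w_0)\}+o_p(1).
\]
As $t$ is arbitrary, $P_n\Phi(\rhat)\le P\Phi(w_0)+o_p(1)$. Lemma~\ref{lem:fatou} with $U=c(1+\Phi)-V$ now yields $\bar d=P_nV(\rhat)\le Pv+o_p(1)$. The same lemma with $U=V$ yields the reverse inequality.
\end{proof}

The next proof localizes the estimator in a regularized norm. This technique is standard in the study of kernel M-estimators \cite{CDV,MOBR}; see \cite{Kalogridis} for a recent use of a similar complexity measure.

\begin{lemma}\label{lem:bc}
In cases (b) and (c), $\max_i|d_i/v(X_i)-1|\pto0$, and hence $\bar d\pto Pv$.
\end{lemma}

\begin{proof}
In both cases $v\ge c_0$ for some $c_0\in(0,1]$. In case (c) this holds because $\delta_n<\infty$ makes $1/w_0$ bounded. Moreover, for each fixed $B>0$,
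\begin{equation}\label{eq:flat}
 \max_i\sup_{|t|\le B\delta_n}\Big|\frac{\psi''(w_\psi(X_i)+t)}{v(X_i)}-1\Big|\pto0,
\end{equation}
and all the arguments lie in $J$ with probability tending to one. In case (b) this follows from uniform continuity. In case (c) the quotient is $(1-tw_0(X_i))^{-2}$, and $\max_iw_0(X_i)=o_p(n^{1/\gamma})$.

Write $\NC=\NC(\lambda)$, $|h|_\lambda^2=\|h\|_P^2+\lambda\|h\|_\HC^2$ and $\Gamma=(C+\lambda)^{-1/2}$. Then $\NC=\sup_x\|\Gamma k_x\|_\HC^2$, and $\NC\ge\mu/(\mu+\lambda)\ge1/2$ for large $n$. Choose a non-random $f=f_n\in\HC$ with
\[
 a^2:=\|f-w_\psi\|_\infty^2+\lambda\|f\|_\HC^2+\NC/N\le2\delta_n^2/\NC .
\]
Computing second moments, we find
\[
 E\|\Gamma(\Chat-C)\Gamma\|_{\rm HS}^2\le\NC^2/n\le\delta_n^2\to0,\qquad
 E\|\Gamma\xi\|_\HC^2\le(1+Pw_0^2)\,a^2 .
\]

Fix $A>0$. If $|h|_\lambda\le Aa$, then $\|f+h-w_\psi\|_\infty\le2(A+1)\delta_n$. Consider the event that $P_nh^2+\lambda\|h\|_\HC^2\ge|h|_\lambda^2/2$ for all $h\in\HC$, and that the left side of \eqref{eq:flat} with $B=2(A+1)$ is at most $1/2$. Its probability tends to one. On this event, let $|h|_\lambda=Aa$ and $e=f-w_\psi$. By the mean value theorem, at each sample point $\psi'(f+h)-w_0=\tilde v\,(h+e)$ with $v/2\le\tilde v\le3v/2$. Using $(h+e)h\ge(h^2-e^2)/2$ and its analogue in $\HC$, we get
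\begin{align*}
 \langle\nabla\LC(f+h),h\rangle_\HC
 &=P_n[\tilde v(h+e)h]+\lambda\langle f+h,h\rangle_\HC-\langle\xi,h\rangle_\HC\\
 &\ge\frac{c_0}4\big(P_nh^2+\lambda\|h\|_\HC^2\big)-a^2(P_nv+1)-\|\Gamma\xi\|_\HC\,|h|_\lambda\\
 &\ge a^2\Big\{\frac{c_0A^2}8-P_nv-1-A\,\frac{\|\Gamma\xi\|_\HC}{a}\Big\}.
\end{align*}
The last expression does not depend on $h$. If it is positive, convexity of $\LC$ along rays from $f$ implies $|\what-f|_\lambda<Aa$. Both $P_nv$ and $\|\Gamma\xi\|_\HC/a$ are $O_p(1)$, so by taking $A$ large we obtain $\|\what-w_\psi\|_\infty=O_p(\delta_n)$. The lemma now follows from \eqref{eq:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Write $D=D'+\Delta$, where $d_i'=\min\{d_i,v(X_i)\}$. Lemma~\ref{lem:fatou} with $U=V$ gives
\[
 \frac1n\sum_{i=1}^n|d_i'-v(X_i)|\pto0,\qquad\bar\Delta=\bar d-Pv+o_p(1).
\]
If $\bar d\pto Pv$, then $\bar\Delta\pto0$. Hence \eqref{eq:hyp} holds with $v_i=v(X_i)$, and Theorem~\ref{thm:limit} gives \eqref{eq:limit} and $R_n\pto\rho(v)$.

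In general, we apply \eqref{eq:toplimit} to $D'$ and $I_n$, and use Lemma~\ref{lem:perron} and \eqref{eq:bottom}. This gives
\begin{align*}
 \lmax(H_1(D))/n&\ge\mu^2\rho(v)+\varepsilon^{3/2}\bar\Delta-o_p(1),&\lmax(H_1(I_n))/n&\pto\mu^2\le1,\\
 \lmin(H_1(D))&\le\lambda\tau_n(1+\bar d\,\tau_n/\lambda),&\lmin(H_1(I_n))&\ge\lambda\tau_n .
\end{align*}
Taking $g=1$ in \eqref{eq:rho} shows that $\rho(v)>0$. Since $\tau_n/\lambda\pto0$, there are non-negative $\theta_n=o_p(1)$ such that
\[
 R_n\ge(1-\theta_n)\,\frac{\rho(v)+\varepsilon^{3/2}\bar\Delta}{1+\theta_n\bar\Delta}.
\]
The fraction increases with $\bar\Delta$ once $\theta_n\rho(v)<\varepsilon^{3/2}$. Therefore
\[
 R_n\ge\rho(v)+\varepsilon^{3/2}\min\{\bar\Delta,1\}-o_p(1).
\]
This proves the lower bound. It also shows that $R_n\pto\rho(v)$ forces $\bar\Delta\pto0$, that is, $\bar d\pto Pv$. Lemmas~\ref{lem:a} and~\ref{lem:bc} cover the three cases.
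\end{proof}

\section{Proofs of Lemma~\ref{lem:tau} and Corollary~\ref{cor:gauss}}\label{app:gauss}

Rescale so that $\sigma=1$. The functions $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$, form an orthonormal basis of the Gaussian RKHS on $\R^\ell$ \cite{SHS}. Let $\Pi_L$ be the orthogonal projection onto the span of those with $|\alpha|<L$. Its rank is at most $L^\ell$, and
\begin{equation}\label{eq:tail}
 \|k_x-\Pi_Lk_x\|_\HC^2=e^{-\|x\|^2}\sum_{j\ge L}\frac{\|x\|^{2j}}{j!}\le\frac{\|x\|^{2L}}{L!}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
Choose $B$ with $P(\|x\|\le B)>1/2$, and let $L=\lfloor(n/2)^{1/\ell}\rfloor$. With probability tending to one, more than $n/2\ge L^\ell$ sample points lie in this ball. Then some unit vector $u$, supported on these points, satisfies $\Pi_L\sum_iu_ik_{X_i}=0$. By \eqref{eq:tail}, $\tau_n\le u^\top Ku\le nB^{2L}/L!$, and Stirling's formula gives the claim.
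\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
We have $\lambda\ge1/N\ge1/n$ for large $n$, so $\tau_n=o_p(\lambda)$ by Lemma~\ref{lem:tau}. The integrability conditions of Theorem~\ref{thm:est} hold in (i) because $w_0$ is continuous and positive. They hold in (ii) because $w_0$ is square integrable and bounded away from zero. It remains to bound $\delta_n$.

Let $L=\lceil\log(1/\lambda)\rceil$, and extend $h\in\HC$ to $\R^\ell$ with the same norm. For small $\lambda$, \eqref{eq:tail} gives $\|h-\Pi_Lh\|_\infty\le\sqrt\lambda\|h\|_\HC$ on the cube. By expansion in Legendre polynomials, the supremum over the cube of a polynomial of degree less than $L$ is at most $L^\ell$ times its $L_2$-norm under the uniform distribution. The weight $e^{-\|x\|^2/2}$ and the density of $P$ are bounded below on the cube, so $\|\Pi_Lh\|_\infty\le cL^\ell\|\Pi_Lh\|_P$. Hence $\|h\|_\infty\le c'L^\ell(\|h\|_P+\sqrt\lambda\|h\|_\HC)$, that is, $\NC(\lambda)=O(L^{2\ell})$.

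In (ii), take $f=w_\psi$. Then $\delta_n^2=O(\lambda L^{4\ell})=o(n^{-2/\gamma})$, and case (c) applies.

In (i), extend $w_\psi$ from the cube to a compactly supported $C^\infty$ function $F$. Let $f$ be obtained by restricting the Fourier transform $\widehat F$ to $\|\omega\|^2\le L$. Then $\|f-F\|_\infty$ decays faster than any power of $L$, and
\[
 \|f\|_\HC^2\le c\int_{\|\omega\|^2\le L}|\widehat F(\omega)|^2e^{\|\omega\|^2/2}d\omega=O(\lambda^{-1/2}).
\]
Hence $\delta_n\to0$, and case (b) applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

By Jentzsch's theorem for strictly positive kernels, $\mu$ is a simple eigenvalue of $T$ with a positive unit eigenfunction $\phi$. We take the continuous version $\phi=T\phi/\mu$. As in the proof of Theorem~\ref{thm:det}, $\mu\phi\ge\sqrt\varepsilon P\phi$ and $\mu\le(P\phi)^2$, so $\phi^2\ge\varepsilon$. A positive eigenfunction cannot be orthogonal to $\phi$. Hence $T1$ is a.s.\ constant if and only if $\phi=1$ a.s.

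Since $|Tg|\le\|g\|_P$ pointwise, $\|TM_vT-TM_{v'}T\|\le P|v-v'|$. Thus $\rho$ is continuous on $L_1(P)$. Taking $g=\phi$ in \eqref{eq:rho}, and using first-order perturbation of the simple isolated eigenvalue $\mu^2$ of $T^2$, we obtain
\begin{equation}\label{eq:pert}
 P[v\phi^2]\le\rho(v)\le P[v\phi^2]+O\big((P|v-1|)^2\big).
\end{equation}
The left inequality holds for all $v$, and the right one as $P|v-1|\to0$.

\paragraph{Sufficiency.}
Under (i), $P[V(w_0)\phi^2]\ge1$. Under (ii), $\phi=1$ and $PV(w_0)\ge1+V'(1)P(w_0-1)=1$. In both cases \eqref{eq:pert} gives $\rho(V(w_0))\ge1$.

\paragraph{Necessity.}
Suppose that $\rho(V(w_0))\ge1$ on $\WC$, and let $\beta=V'(1)$. For $w_0=1+t(\phi^2-1)$ with small $t$ of either sign, \eqref{eq:pert} gives
\[
 \rho(V(w_0))=1+t\beta P(\phi^2-1)^2+o(t).
\]
Hence $\beta=0$ or $\phi=1$ a.s.

The inequality $\rho(V(w_0))\ge1$ extends to measurable $w_0$ with $Pw_0=1$ that are bounded above and away from zero. Indeed, approximate $w_0$ in $L_1(P)$ by continuous functions with the same bounds, normalize them, and use the continuity of $\rho$. Now fix $r>0$. As $P$ has no atoms, for small $t>0$ there is a set $A$ with $P(A)=t$. Put $w_0=r$ on $A$ and $w_0=1-t(r-1)/(1-t)$ elsewhere. By \eqref{eq:pert},
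\[
 0\le\rho(V(w_0))-1=(V(r)-1)\int_A\phi^2dP-\beta(r-1)t+o(t).
\]
If $\beta=0$, then $\int_A\phi^2dP\ge\varepsilon t$ gives $V(r)\ge1$, which is (i). If $\phi=1$, we get $V(r)\ge1+\beta(r-1)$, which is (ii).

\paragraph{A well-specified counterexample.}
Let $w_0\in\WC$ satisfy $\rho(V(w_0))<1$. For small $t>0$, choose $f_\pm\in\HC$ with $\|f_\pm-(w_\psi\pm2t)\|_\infty<t$. Then $P\psi'(f_-)<1<P\psi'(f_+)$, so some convex combination $f$ of $f_-$ and $f_+$ has $P\psi'(f)=1$. If $t$ is small enough, $\psi'(f)\in\WC$ and $\rho(V(\psi'(f)))<1$. \qed

\section{Proof of Theorem~\ref{thm:minmax}}\label{app:minmax}

Let $0\preceq D\preceq D+\Delta\preceq I_n$ be diagonal with $\Delta\ne0$, and write $H=H_1(D)$ and $H'=H_1(D+\Delta)$. By \eqref{eq:top}, $\lmax(H)\le n(1+\lambda)$. So Lemma~\ref{lem:perron} gives
\begin{equation}\label{eq:up}
 \frac{\lmax(H')}{\lmax(H)}\ge1+\frac{\varepsilon^{3/2}\bar\Delta}{1+\lambda}.
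\end{equation}

We show that the smallest eigenvalue grows by a smaller factor. Let $\mathbf e_i$ be the $i$-th unit vector. By \eqref{eq:wood} and $n\lambda\ge1$, we have $\|W\|\le1$ and $KWK\preceq K$. Hence
\[
 \|WK\mathbf e_i\|^2\le\mathbf e_i^\top KWK\mathbf e_i\le1,\qquad
 \|H^{-1}K\mathbf e_i\|=\lambda^{-1}\|\mathbf e_i-WK\mathbf e_i\|\le2/\lambda .
\]
The same bound holds for $H'$. Since
\[
 H^{-1}-H'^{-1}=\frac1n\sum_{i=1}^n\Delta_{ii}\,(H^{-1}K\mathbf e_i)(H'^{-1}K\mathbf e_i)^\top,
\]
we get $\|H^{-1}\|\le\|H'^{-1}\|+4\bar\Delta/\lambda^2$. By \eqref{eq:bottom}, $\lmin(H')\le2\lambda\tau_n$. Thus
\begin{equation}\label{eq:down}
 \frac{\lmin(H')}{\lmin(H)}\le1+\frac{8\tau_n\bar\Delta}{\lambda}.
\end{equation}
By assumption, the right side of \eqref{eq:down} is less than that of \eqref{eq:up}. Hence $\kappa(H')>\kappa(H)$. This proves the monotonicity, and also the stated inequality when $\psi''\le1$.

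Since $K$ is invertible, for each $z\in\R$ there is $w\in\HC$ with $w(X_i)=z$ for all $i$. Taking $z=1$ shows that the worst-case value of every $\psi$ is at least $\kappa(H_1(I_n))$. So every $\psi$ with $\psi''\le1$ is min-max optimal. If instead $\psi''(z)=c>1$ for some $z$, the worst-case value is at least
\[
 \kappa(H_1(cI_n))=\kappa(K)\,\frac{c\tau_1/n+\lambda}{c\tau_n/n+\lambda}>\kappa(H_1(I_n)),
\]
because $\tau_1\ge\sqrt\varepsilon>\tau_n$. Such a $\psi$ is not min-max optimal. \qed

\begin{thebibliography}{99}
\small
\bibitem{Belkin} M.~Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. \emph{COLT}, 2018. arXiv:1801.03437.
\bibitem{CDV} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7, 2007.
\bibitem{Chapelle} O.~Chapelle. Training a support vector machine in the primal. \emph{Neural Computation}, 19, 2007.
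\bibitem{Huang} J.~Huang, A.~Smola, A.~Gretton, K.~Borgwardt and B.~Sch\"olkopf. Correcting sample selection bias by unlabeled data. \emph{NIPS 19}, 2007.
\bibitem{Kalogridis} I.~Kalogridis. Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence. arXiv:2606.22993, 2026.
\bibitem{KHS} T.~Kanamori, S.~Hido and M.~Sugiyama. A least-squares approach to direct importance estimation. \emph{Journal of Machine Learning Research}, 10, 2009.
\bibitem{KSS09} T.~Kanamori, T.~Suzuki and M.~Sugiyama. Condition number analysis of kernel-based density ratio estimation. arXiv:0912.2800, 2009.
\bibitem{KSS12} T.~Kanamori, T.~Suzuki and M.~Sugiyama. Statistical analysis of kernel-based least-squares density-ratio estimation. \emph{Machine Learning}, 86, 2012.
\bibitem{KSS13} T.~Kanamori, T.~Suzuki and M.~Sugiyama. Computational complexity of kernel-based density-ratio estimation: a condition number analysis. \emph{Machine Learning}, 90, 2013.
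\bibitem{Lin} J.~A.~Lin. Scalable Gaussian processes: advances in iterative methods and pathwise conditioning. arXiv:2507.06839, 2025.
\bibitem{Liu} R.-R.~Liu, J.~Fan, L.~Shi and Z.-C.~Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.
\bibitem{MOBR} U.~Marteau-Ferey, D.~Ostrovskii, F.~Bach and A.~Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. \emph{COLT}, 2019.
\bibitem{NWJ} X.~Nguyen, M.~J.~Wainwright and M.~I.~Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Transactions on Information Theory}, 56, 2010.
\bibitem{RW} C.~E.~Rasmussen and C.~K.~I.~Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{RBD} L.~Rosasco, M.~Belkin and E.~De~Vito. On learning with integral operators. \emph{Journal of Machine Learning Research}, 11, 2010.
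\bibitem{SHS} I.~Steinwart, D.~Hush and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Transactions on Information Theory}, 52, 2006.
\bibitem{ZKP} W.~Zellinger, S.~Kindermann and S.~V.~Pereverzyev. Adaptive learning of density ratios in RKHS. arXiv:2307.16164, 2023.
\end{thebibliography}

\end{document}
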